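# Optimal Sizing and Ordering of Resource Agents in One-Dimensional Two-Class Swarms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ resource agents that track a periodic demand on the unit interval without overtaking one another, paying a squared Wasserstein assignment cost and a kinetic motion cost. We ask what masses the agents should have when the masses are fixed before the demand is known, while their order and trajectories are chosen afterwards. Performance is measured by the excess cost over an infinitely divisible swarm. With equal masses the worst-case excess is exactly $1/(4N)$. We show that masses proportional to $1,2,\dots,N$ give an excess of at most $2\theta/(N+1)^2$ for every demand, where $\theta$ is an explicit function of the period and the motion weight. No masses improve on their worst case by more than a factor of 27. We also determine the worst-case excess of every mass vector up to a universal factor. When the demand is held fixed and $N\to\infty$, the minimax coefficient of $N^{-2}$ is exactly $\theta/6$, twice its value for masses tailored to the demand. If the time-averaged demand quantile is absolutely continuous, the arithmetic masses achieve this coefficient, and no other limiting mass profile does so for all such demands.

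## I. Introduction

A fleet of mobile servers is usually built long before its missions are known. An operator can decide for each mission where the vehicles start and how they move, but cannot change their capacities. It is therefore useful to know how a given total capacity should be divided among $N$ vehicles.

Emerick, Patterson, and Bamieh [1] introduced a model in which this question can be posed precisely. A resource distribution tracks a demand distribution, and the cost is the squared Wasserstein distance between them plus $\alpha^2$ times a motion cost. Higher-dimensional and causal versions are studied in [2], [3]. On the line, the problem decouples in quantile coordinates, and each discrete agent follows a filtered average of the demand quantiles assigned to it. The authors of [1] note that indivisible agents cause a performance limitation. They ask how agents of given unequal masses should be positioned to minimize it, and suggest placing heavy agents where the demand is dense.

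We ask the design question that precedes theirs: *which masses admit a good order for every demand?* Identical agents may seem the safe choice when the demand is unknown. However, reordering identical agents changes nothing, whereas distinct agents have $N!$ arrangements. This freedom improves the rate of convergence in $N$. For $T$-periodic demands on $[0,1]$, put

$$
\theta:=\frac{T}{2\alpha}\coth\frac{T}{2\alpha}. \tag{1}
$$

We prove the following about the excess cost over a divisible swarm, for agents that keep their order as in [1].

- The worst-case excess of the best fleet is of order $\min\{\theta/N^2,\,1/N\}$, uniformly in $N$, $T$, and $\alpha$. Masses proportional to $1,2,\dots,N$ attain this order, while equal masses give $1/(4N)$ (Theorem 10).
- An explicit formula gives the worst-case excess of any fleet within a factor of 100 (Theorem 11).
- For a fixed demand and $N\to\infty$, a rearrangement formula gives the leading term of the excess in the best order, under a condition on the light agents (Theorem 12). The minimax value of its coefficient is $\theta/6$ (Theorem 13).

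For static demands, the problem is one of constrained quantization. With free weights, $N$ atoms approximate every probability measure on $[0,1]^n$ at the rate $N^{-1/n}$ in the $p$-Wasserstein distance [4]. Equal weights have been studied extensively [5]–[10], and for $p>n$ their sharp worst-case rate is only $N^{-1/p}$. The closest work to ours is that of Xu and Berger [5], who also treat arbitrary prescribed weights for a given measure on the line; see also [11]. We have not found earlier work that designs one weight vector for all measures. As a by-product, we show that a single vector recovers the free-weight rate for every finite $p\ge n$ (Theorem 15).

Section II formulates the ordering and sizing problems. Section III reduces them to the partitioning of a curve in a Hilbert space and gives the bounds for finite $N$. Section IV treats large fleets, and static demands in higher dimensions. Section V lists open questions. The longer proofs are in the Appendix.

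### Notation and Preliminaries

We write $\langle f\rangle:=\frac1T\int_0^T f\,dt$, and $|A|$ for Lebesgue measure. The quantile function of a probability measure $\mu$ on $[0,1]$ is $Q_\mu(z):=\inf\{x:\mu([0,x])\ge z\}$, with $Q_\mu(0):=Q_\mu(0+)$. Recall that $\mathcal W_2^2(\mu,\nu)=\int_0^1(Q_\mu-Q_\nu)^2dz$ [12].

For $f\ge0$ on $(0,1)$, let $f^\downarrow$ and $f^\uparrow$ denote the nonincreasing and nondecreasing rearrangements. We use three standard facts about them (see [13] for background):

$$
|\{f>f^\downarrow(s)\}|\le s,\qquad
f_j\uparrow f\ \text{a.e.}\ \Rightarrow\ f_j^\downarrow\uparrow f^\downarrow,\qquad
\int f_1f_2\ge\int f_1^\uparrow f_2^\downarrow. \tag{2}
$$

## II. Problem Formulation

We use the periodic, one-dimensional model of [1] on the domain $[0,1]$. On an interval of length $L$, all costs are multiplied by $L^2$. The model has five components.

**(1)** A *demand* is a $T$-periodic family $D_t$ of probability measures on $[0,1]$ whose quantile function $Q_D(z,t)$ is measurable. No continuity in space or time is assumed. Its *mean quantile* is

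$$M(z):=\langle Q_D(z,\cdot)\rangle .$$

We call $D$ *regular* if $M$ is absolutely continuous. This holds, for example, if each $D_t$ is supported on an interval and has a positive density there.

**(2)** A *fleet* is a vector of masses $0<m_1\le\dots\le m_N$ with sum 1. We write $S_k:=m_1+\dots+m_k$ for the mass of the $k$ lightest agents, with $S_0:=0$. The *arithmetic fleet* is

$$m_k=\frac{2k}{N(N+1)}.$$

**(3)** An *order* arranges the agents from left to right. It cuts $(0,1)$ into consecutive open intervals, called *cells*. The cell $P_k$ of agent $k$ has length $m_k$. The index $k$ always refers to rank by mass, not to position.

**(4)** A *motion* consists of $T$-periodic trajectories $r_k(t)\in[0,1]$ that have square-integrable velocities and respect the order at all times. The resource $R_t=\sum_km_k\delta_{r_k(t)}$ then satisfies $Q_R(z,t)=r_k(t)$ for $z\in P_k$.

**(5)** The *objective* is the steady-state average cost

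$$
J=\Big\langle \mathcal W_2^2(R_t,D_t)+\alpha^2\sum_km_k\dot r_k^2\Big\rangle
=\int_0^1\big\langle (Q_R-Q_D)^2+\alpha^2(\partial_tQ_R)^2\big\rangle\,dz. \tag{3}
$$

Let $J_\infty(D)$ be the minimum of the right side of (3) over all periodic families of quantile functions $Q_R$. This is the cost of an infinitely divisible swarm.

**Problem 1 (Ordering).** Given a fleet $m$ and a demand $D$, find the *excess cost*

$$E(m,D):=\min_{\text{orders}}\ \min_{\text{motions}}J-J_\infty(D).$$

**Problem 2 (Sizing).** Given $N$, find a fleet that minimizes

$$E^*(m):=\sup_DE(m,D).$$

### Comparison with Constrained Quantization

If $D$ is static, then $J_\infty(D)=0$ and

$$E(m,D)=\min_{x_1,\dots,x_N}\mathcal W_2^2\Big(\sum_km_k\delta_{x_k},D\Big).$$

This is the performance limitation $K$ of [1], taken per unit time. Its expression as a minimum over permutations appears in [5], [11], and [5] observes that the sorted order is optimal for concave quantile functions. Problem 2 requires a bound on this minimum for arbitrary demands, including those with atoms and gaps.

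For time-varying demands, $E$ and $K$ differ, because much of $K$ can also be paid by the divisible swarm. For the demand $D^1$ of Definition 8, the limitation per unit time is $\sum_km_k^2/6\ge1/(6N)$ for every fleet. Its excess can nevertheless be of order $N^{-2}$.

## III. Solution for Finite Fleets

We first express the excess as a sum of variances along a curve of finite length. We then give a rule for ordering the agents, and a family of demands showing that the rule is efficient.

### A. Transformation using the Quantile Curve

Let $G:=(1-\alpha^2\partial_t^2)^{-1}$ act on $T$-periodic functions. This is the optimal low-pass filter of [1]. With $b:=T/(2\alpha)$, it is given for $t\in[0,T]$ by

$$
(Gf)(t)=\frac1T\int_0^Tg\Big(\frac{|t-\tau|}{T}\Big)f(\tau)\,d\tau,
\qquad g(u):=\frac{b\cosh(b(1-2u))}{\sinh b}.
$$

We have $0<g\le g(0)=\theta$ on $[0,1]$, and $G1=1$.

**Definition 3.** Let $\mathcal H$ be the completion of the periodic $L^2$ functions under the inner product $(f_1,f_2):=\langle f_1\,Gf_2\rangle$, with norm $\|\cdot\|$. The *quantile curve* of $D$ is $\gamma(z):=Q_D(z,\cdot)\in\mathcal H$. For an interval $I=(z_0,z_1)\subset(0,1)$, let $\gamma_I$ be the average of $\gamma$ over $I$, and set

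$$
\operatorname{Var}(I):=\int_I\|\gamma(z)-\gamma_I\|^2dz
=\frac1{2|I|}\iint_{I\times I}\|\gamma(z)-\gamma(z')\|^2dz\,dz'. \tag{4}
$$

The *rise* of $I$ is $\rho(I):=M(z_1)-M(z_0)$.

The rises of disjoint intervals sum to at most 1, and $\operatorname{Var}$ is monotone under inclusion.

**Proposition 4.** *For every fleet and demand,*

$$E(m,D)=\min_{\text{orders}}\sum_k\operatorname{Var}(P_k).$$

*Proof.* For scalar periodic signals $r$ and $d$, put $e:=r-Gd$. Completing the square gives

$$
\langle(r-d)^2+\alpha^2\dot r^2\rangle=\langle d^2\rangle-\|d\|^2+\langle e^2+\alpha^2\dot e^2\rangle .
$$

Minimizing (3) separately at each $z$ yields $Q_R(z,\cdot)=G\gamma(z)$ and

$$J_\infty=\int_0^1\big(\langle\gamma(z)^2\rangle-\|\gamma(z)\|^2\big)\,dz.$$

Minimizing it separately on each cell yields $r_k=G\gamma_{P_k}$, with cost

$$\int_0^1\langle\gamma(z)^2\rangle\,dz-\sum_km_k\|\gamma_{P_k}\|^2 .$$

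Both minimizers are admissible, because $G$ preserves inequalities and constants. Subtracting the costs proves the claim. ∎

Since $g>0$, two optimal trajectories either coincide at all times or never meet, as the model of [1] requires.

**Lemma 5.** *For $I=(z_0,z_1)$ and $\rho=\rho(I)$,*

$$
\|\gamma(z_1)-\gamma(z_0)\|^2\le\min\{\theta\rho^2,\rho\},
\qquad
\operatorname{Var}(I)\le\frac{|I|}4\min\{\theta\rho^2,\rho\}.
$$

*Proof.* The function $f:=\gamma(z_1)-\gamma(z_0)$ takes values in $[0,1]$ and has mean $\rho$. Hence $0\le Gf\le\min\{\theta\rho,1\}$, which gives the first bound.

For $z\in I$, the functions $u:=\gamma(z)-\gamma(z_0)$ and $v:=\gamma(z_1)-\gamma(z)$ are nonnegative, so $(u,v)\ge0$. Therefore

$$
\big\|\gamma(z)-\tfrac12(\gamma(z_0)+\gamma(z_1))\big\|=\tfrac12\|u-v\|\le\tfrac12\|u+v\|=\tfrac12\|f\|.
$$

Squaring and integrating over $I$ gives the second bound. ∎

Thus the quantile curve has length at most $\sqrt\theta$, however rough the demand is. A curve of finite length in a Hilbert space is differentiable almost everywhere [14]. Its *speed* $q(z):=\|\gamma'(z)\|$ satisfies $q\le\sqrt\theta\,M'$ almost everywhere, so

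$$\int_0^1q\,dz\le\sqrt\theta. \tag{5}$$

### B. Ordering the Agents

Heavy agents should avoid intervals of large rise. The next lemma shows that each agent can avoid any region smaller than the combined mass of itself and the lighter agents, and that all agents can do so at once.

**Lemma 6.** *For each $k$, let $\mathcal B_k$ be a family of open subintervals of $(0,1)$ of length $m_k$, whose union has measure less than $S_k$. Then there is an order in which $P_k\notin\mathcal B_k$ for every $k$.*

*Proof.* We place the agents from left to right. When the mass already placed is $z$, we take the unplaced agent of largest index $k$ such that $(z,z+m_k)\notin\mathcal B_k$.

Suppose that at some position $z$ no unplaced agent qualifies, and let $k$ be the smallest unplaced index. Then $(z,z+m_k)\in\mathcal B_k$. Each agent $i<k$ was placed at some position $z_i$ while agent $k$ was available. By the rule, $(z_i,z_i+m_k)\in\mathcal B_k$, and this interval contains $P_i$.

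The union of $\mathcal B_k$ therefore contains the disjoint intervals $P_1,\dots,P_{k-1}$ and $(z,z+m_k)$. Their total length is $S_k$, a contradiction. ∎

**Proposition 7.** *For every fleet and demand, there is an order in which every $k$ satisfies*

$$
\rho(P_k)\le\frac{2m_k}{S_k},
\qquad
\operatorname{Var}(P_k)\le\rho(P_k)\min\Big\{\frac{\theta m_k^2}{2S_k},\frac{m_k}4\Big\}. \tag{6}
$$

*Proof.* Let

$$\mathcal B_k:=\{I:\ |I|=m_k,\ \rho(I)>2m_k/S_k\}. \tag{7}$$

A disjoint subfamily has at most $n_k:=\lceil S_k/(2m_k)\rceil-1$ members, because its rises sum to at most 1.

Take a minimal finite cover, by members of $\mathcal B_k$, of a compact subset of their union. Number its intervals from left to right. The odd-numbered intervals are disjoint, and so are the even-numbered ones. Hence the union of $\mathcal B_k$ has measure at most $2n_km_k<S_k$.

Lemma 6 now gives the first inequality in (6), and Lemma 5 gives the second. ∎

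This order is found with $O(N^2)$ evaluations of the mean quantile $M$. It does not depend on $\alpha$ or on any other feature of the demand.

### C. Sweeping Demands

The lower bounds come from demands that move mass steadily between two fixed sites.

**Definition 8.** For $S\in(0,1]$, the *sweep* $D^S$ is the periodic extension of

$$D^S_t:=\frac{St}{T}\,\delta_0+\Big(1-\frac{St}T\Big)\delta_1,\qquad 0\le t<T.$$

We also put

$$\varphi_S(y):=\frac{\theta y^3}{6S(2S+\theta y)},\qquad y\ge0.$$

The function $\varphi_S$ is convex, since $y^3/(c+y)$ has second derivative $2-2c^3/(c+y)^3\ge0$ for $c>0$.

**Lemma 9.** *The sweep $D^S$ is regular. Its speed is $\sqrt\theta/S$ on $(0,S)$ and zero on $(S,1)$. For every fleet and every $k$,*

$$E(m,D^{S_k})\ge\sum_{i\le k}\varphi_{S_k}(m_i).$$

*Proof.* See Appendix A. ∎

### D. Solution to the Sizing Problem

**Theorem 10.** *The following hold for all $N\ge1$ and $T,\alpha>0$.*

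*(a) Equal masses have $E^*(m)=\dfrac1{4N}$.*

*(b) The arithmetic fleet has*

$$E^*(m)\le\min\Big\{\frac{2\theta}{(N+1)^2},\ \frac1{2(N+1)}\Big\}.$$

*(c) Every fleet has*

$$E^*(m)\ge E(m,D^1)\ge\frac{\theta}{6N(2N+\theta)}.$$

*In particular, the arithmetic fleet solves Problem 2 within a factor of 27.*

*Proof.* For equal masses, summing (6) gives $E\le1/(4N)$. The static demand $\frac1{2N}\delta_0+(1-\frac1{2N})\delta_1$ attains this value, since its quantile jumps from 0 to 1 in the middle of a cell.

The arithmetic fleet satisfies

$$
m_k\le\frac2{N+1},\qquad
\frac{m_k^2}{S_k}=\frac{4k}{(k+1)N(N+1)}\le\frac4{(N+1)^2}. \tag{8}
$$

Summing (6) gives (b).

Lemma 9 with $k=N$ and Jensen's inequality give $E(m,D^1)\ge N\varphi_1(1/N)$, which is (c).

The ratio of the bounds in (b) and (c) is at most $\min\{24+12\theta/N,\ 3+6N/\theta\}\le27$. ∎

Unequal masses thus gain a factor of order $N/\theta$ when $\theta\le N$. When $\theta\ge N$, no fleet gains more than a constant factor over equal masses. The next theorem shows that, up to a constant, the sweeps are the worst demands for every fleet.

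**Theorem 11.** *For every fleet and all $T,\alpha>0$,*

$$
\Phi(m)\le E^*(m)\le100\,\Phi(m),
\qquad
\Phi(m):=\max_{1\le k\le N}\ \sum_{i\le k}\frac{\theta m_i^3}{6S_k(2S_k+\theta m_i)} .
$$

*Proof.* See Appendix B. ∎

The formula also explains the role of arithmetic masses. When $\theta m_k\ll S_k$, the $k$th sum is close to

$$\frac\theta{12}\cdot\frac{m_1^3+\dots+m_k^3}{(m_1+\dots+m_k)^2}.$$

For the arithmetic fleet, this quantity is independent of $k$, by the identity $1^3+\dots+k^3=(1+\dots+k)^2$. We show next that this balance is asymptotically optimal.

## IV. Special Cases: Large Fleets and Static Demands

### A. Large Fleets

We now fix $T$ and $\alpha$ and consider a sequence of fleets $m^N$ with $N$ agents. We omit the superscript on $m_k$ and $S_k$. The *profile* of $m^N$ is

$$w_N(z):=Nm_k\qquad\text{for }z\in(S_{k-1},S_k].$$

It is nondecreasing and satisfies $\int_0^1dz/w_N=1$. The profiles of the arithmetic fleets converge to $2\sqrt z$.

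**Theorem 12.** *Suppose that the largest mass of $m^N$ tends to zero and that $w_N\to w$ almost everywhere, with values in $[0,\infty]$. Then every demand satisfies*

$$
\liminf_{N\to\infty}N^2E(m^N,D)\ge\frac1{12}\int_0^1w(z)^2\,q^\downarrow(z)^2\,dz, \tag{9}
$$

*where $\infty\cdot0=0$. Suppose in addition that*

$$N^2m_k^2\le\kappa(S_k)\,S_k\qquad\text{for all }k\text{ and }N, \tag{10}$$

*for a bounded nondecreasing function $\kappa$, and that either $D$ is regular or $\kappa(0+)=0$. Then the limit exists and equals the right side of (9). Both statements also hold along subsequences.*

*Proof.* See Appendix C. ∎

The integral in (9) pairs the lightest agents with the largest speeds. For a static demand with a positive density, the speed is the reciprocal of that density. Under the hypotheses of the theorem, the pairing suggested in [1] therefore gives the optimal value to leading order. For a time-varying demand, $1/q$ takes the place of the density.

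**Theorem 13.** *For all $T,\alpha>0$,*

$$
\inf_{(m^N)}\ \sup_D\ \limsup_{N\to\infty}N^2E(m^N,D)=\frac\theta6 . \tag{11}
$$

*More precisely:*

*(a) Every sequence of fleets satisfies $\sup_S\limsup_NN^2E(m^N,D^S)\ge\theta/6$. If equality holds, then $w_N(z)\to2\sqrt z$ for all $z\in(0,1)$.*

*(b) For the arithmetic fleets and every regular demand,*

$$\lim_{N\to\infty}N^2E(m^N,D)=\frac13\int_0^1z\,q^\downarrow(z)^2dz\le\frac\theta6,$$

*with equality for every sweep.*

*(c) Let $a>2$. The fleets defined by $S_k=(k/N)^a$ satisfy $\lim_NN^2E(m^N,D)\le a^2\theta/24$ for every demand, regular or not.*

*Proof.* (a) Write the supremum as $c\theta$, and assume that $c<\infty$. Lemma 9 gives $E(m^N,D^1)\ge\varphi_1(m_N)$, so the largest mass tends to zero.

By Helly's selection theorem, every subsequence of $(w_N)$ has a further subsequence converging pointwise to a nondecreasing function $w$ with values in $[0,\infty]$. Fatou's lemma gives $\int_0^1dz/w\le1$. Applying (9) to the sweeps gives

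$$\int_0^Sw^2dz\le12cS^2\qquad\text{for }0<S\le1.$$

By Tonelli's theorem,

$$
\int_0^1w^2z^{-3/2}dz=\int_0^1w^2dz+\frac32\int_0^1S^{-5/2}\int_0^Sw^2dz\,dS\le48c .
$$

Hölder's inequality now yields

$$
2=\int_0^1z^{-1/2}dz\le\Big(\int_0^1w^2z^{-3/2}dz\Big)^{1/3}\Big(\int_0^1\frac{dz}w\Big)^{2/3}\le(48c)^{1/3}.
$$

Hence $c\ge1/6$. If $c=1/6$, equality holds throughout, so $w$ is almost everywhere proportional to $\sqrt z$ and $\int_0^1 dz/w=1$. By monotonicity, $w(z)=2\sqrt z$ on $(0,1)$. All subsequential limits agree, so the whole sequence converges.

(b) Put $F(z):=\int_0^zq^\downarrow$. Since $zq^\downarrow(z)\le F(z)$, inequality (5) gives

$$\int_0^1z\,q^\downarrow(z)^2dz\le\int_0^1FF'\,dz=\tfrac12F(1)^2\le\frac\theta2. \tag{12}$$

By (8), condition (10) holds with $\kappa\equiv4$. Apply Theorem 12 with $w=2\sqrt z$. Equality for the sweeps follows from their speeds in Lemma 9.

(c) Here $Nm_k\le aS_k^{1-1/a}$ and $w(z)=az^{1-1/a}$. Condition (10) holds with $\kappa(s)=a^2s^{1-2/a}$, and $\kappa(0+)=0$. Since $w^2\le a^2z$, Theorem 12 and (12) give the bound.

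Finally, (11) follows from (a) and (c) by letting $a\downarrow2$. ∎

We compare this with a designer who sees the demand before choosing the masses.

**Proposition 14.** *For $N\ge2$,*

$$\frac\theta{6N(2N+\theta)}\le\sup_D\,\inf_mE(m,D)\le\frac\theta{12(N-1)^2}.$$

*Proof.* The lower bound is Theorem 10(c). For the upper bound, (4) and Lemma 5 give

$$\operatorname{Var}(I)\le\theta\min_{c\in\mathbb R}\int_I(M-c)^2dz.$$

We use the standard dithering argument. Round $M$ to a grid of spacing $1/(N-1)$ with a uniformly random offset. The expected squared error at each point is $1/(12(N-1)^2)$, so some offset gives an integrated error no larger than this.

The rounded function is constant on at most $N$ intervals. Use those of positive length as cells, subdividing if there are fewer than $N$. Subdivision does not increase the total variance. ∎

The worst-case coefficient for tailored masses is therefore $\theta/12$. In the asymptotic sense of (11), fixing the masses in advance costs a factor of exactly two.

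### B. Static Demands in Higher Dimensions

Proposition 7 can be transferred to a cube along a space-filling curve, a device used for equal weights in [10]. The Hilbert curve $H:[0,1]\to[0,1]^n$ is onto and satisfies

$$|H(u)-H(v)|\le C_n|u-v|^{1/n},\qquad C_n=2\sqrt{n+3}.$$

**Theorem 15.** *Let $m$ be the fleet with $S_k=\exp(2-2N/k)$. For every $n\ge1$ and every probability measure $\mu$ on $[0,1]^n$, there are points $x_1,\dots,x_N$ such that, for all finite $p\ge n$,*

$$\mathcal W_p\Big(\mu,\sum_km_k\delta_{x_k}\Big)\le C_n\Big(\frac{2p^2}{n^2N}\Big)^{1/n}.$$

*Proof.* The function $F(u):=e^{2-2/u}$, with $F(0):=0$, is convex on $[0,1]$ and has derivative $2F(u)/u^2$. So the masses are nondecreasing, and $m_k\le2S_k/(Nu^2)$ with $u=k/N$. For $s:=p/n\ge1$, it follows that

$$
\frac{m_k^s}{S_k^{s-1}}\le\Big(\frac2N\Big)^s\max_{y\ge1}e^{2-2y}y^{2s}\le\Big(\frac{2s^2}N\Big)^s .
$$

Let $\nu$ be the image of $\mu$ under the Borel map $x\mapsto\min H^{-1}(x)$, so that $H_\#\nu=\mu$. Apply Proposition 7 to the static demand $\nu$. Then $Q_\nu$ maps $P_k$ into an interval of length $\rho(P_k)\le2m_k/S_k$. Let $x_k$ be the image under $H$ of its midpoint.

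Coupling $H(Q_\nu(z))$ to $x_k$ for $z\in P_k$ gives

$$
\mathcal W_p^p\le C_n^p\sum_km_k\Big(\frac{\rho(P_k)}2\Big)^s
\le C_n^p\,\max_k\frac{m_k^s}{S_k^{s-1}}\ \sum_k\frac{\rho(P_k)}2 .
$$

The rises sum to at most 1, and the result follows. ∎

For $p>n$, these fixed weights improve the sharp equal-weight rate $N^{-1/p}$ [7], [9] to $N^{-1/n}$. This rate is optimal even for freely chosen weights [4].

## V. Conclusion

On a line, agents of suitably different sizes can adapt to any periodic demand through their order. For fixed $T/\alpha$, arithmetic masses reduce the worst-case excess from order $N^{-1}$ to order $N^{-2}$. Their limiting profile is the unique asymptotically optimal one for regular demands.

Several questions remain open.

1. In (11), the demand is fixed before $N\to\infty$. When the worst demand may depend on $N$, we have determined the minimax excess only within a factor of 27.
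2. Our upper bounds remain valid if overtaking is allowed. The lower bounds for time-varying demands are proved only for a fixed order.
3. Theorem 15 concerns static demands. The sizing problem for moving demands in higher dimensions is not treated here.

## Appendix

### A. Proof of Lemma 9

For the sweep, $\gamma(z)$ is almost everywhere the indicator of $[0,T\min\{z/S,1\})$. Hence $M(z)=\min\{z/S,1\}$, which is absolutely continuous, and $\gamma$ is constant on $[S,1]$. For $0\le z\le z'\le S$,

$$
\|\gamma(z')-\gamma(z)\|^2=\Delta\Big(\frac{z'-z}S\Big),
\qquad
\Delta(x):=2\int_0^x(x-u)\,g(u)\,du .
$$

Since $\Delta(x)/x^2\to\theta$ as $x\to0$, the speed on $(0,S)$ is $\sqrt\theta/S$.

Let $I\subset(0,S)$ have length $y=xS$. By (4) and a change in the order of integration,

$$
\operatorname{Var}(I)=y\int_0^1(1-v)\,\Delta(xv)\,dv=\frac{yx^2}3\int_0^1(1-u)^3g(xu)\,du .
$$

We have $\cosh(b-s)\ge e^{-s}\cosh b$ for $s\ge0$, and $b\le\theta$. Therefore

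$$g(xu)\ge\theta e^{-2\theta xu}\ge\theta(1-u)^{2\theta x},$$

which gives

$$\operatorname{Var}(I)\ge\frac{\theta yx^2}{3(4+2\theta x)}=\varphi_S(y). \tag{13}$$

Now take $S=S_k$ and any order. The interval $(0,S)$ consists of the whole cells of some set $A$ of agents, followed by part of one more cell, of length $y\ge0$. By (13) and the monotonicity of $\operatorname{Var}$, it suffices to prove

$$\sum_{i\in A}\varphi_S(m_i)+\varphi_S(y)\ge\sum_{i\le k}\varphi_S(m_i). \tag{14}$$

Cancel the terms with $i\in A$ and $i\le k$. The arguments remaining on the left are $y$ and some number $\ell$ of masses, each at least $m_k$. Those on the right are each at most $m_k$. The two lists have the same sum. Pad them with zeros to the same length.

For $j\le\ell$, the $j$ largest entries on the left sum to at least $jm_k$, and those on the right sum to at most $jm_k$. For $j>\ell$, the $j$ largest entries on the left make up the whole sum. Thus the left list majorizes the right one. A sum of convex function values is monotone under majorization (Karamata's inequality), and $\varphi_S(0)=0$. This proves (14). ∎

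### B. Proof of Theorem 11

The lower bound is Lemma 9. For the upper bound, put

$$h(x):=\frac{\theta x}{2+\theta x},\qquad x_k:=\frac{m_k}{S_k}.$$

The function $h$ is increasing, satisfies $h(x/\lambda)\ge h(x)/\lambda$ for $\lambda\ge1$, and obeys $\min\{2\theta x,1\}\le5h(x)$. In this notation,

$$6\Phi=\max_l\ \frac1{S_l}\sum_{i\le l}m_i^2\,h\Big(\frac{m_i}{S_l}\Big). \tag{15}$$

The order of Proposition 7 satisfies

$$\operatorname{Var}(P_k)\le\tfrac54\,m_kh(x_k)\,\rho(P_k). \tag{16}$$

*Agents with $S_{k-1}\le1/2$.* We claim that $m_kh(x_k)\le32\Phi$. Let $l\ge k$ be the smallest index with $S_l\ge2S_{k-1}$, and put $\lambda:=S_l/S_k$.

If $\lambda\le4$, the terms $k\le i\le l$ in (15) give

$$
6\Phi\ge\frac{S_l-S_{k-1}}{S_l}\,m_k\,h\Big(\frac{x_k}\lambda\Big)
\ge\frac{\max\{1/2,\,1-1/\lambda\}}{\lambda}\,m_kh(x_k)\ge\frac3{16}\,m_kh(x_k).
$$

If $\lambda>4$, then $l>k$ and $S_{l-1}<2S_{k-1}<S_l/2$. So $x_l>1/2\ge x_k/2$, and the single term $i=l$ gives

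$$6\Phi\ge x_lm_lh(x_l)\ge\tfrac14\,m_kh(x_k).$$

This proves the claim. By (16), these agents contribute at most $40\Phi$ in total.

*Agents with $S_{k-1}>1/2$.* Here $x_k\le2m_k$. Hence $h(x_k)\le2h(m_k)$, and $\rho(P_k)\le4m_k$ by (6). Then (16) gives $\operatorname{Var}(P_k)\le10m_k^2h(m_k)$. By (15) with $l=N$, these agents contribute at most $60\Phi$. ∎

### C. Proof of Theorem 12

Put $f:=q^2/12$ and $v(I):=\operatorname{Var}(I)/|I|^3$. For $\eta>0$, let $\overline v_\eta(z)$ and $\underline v_\eta(z)$ be the supremum and infimum of $v(I)$ over open intervals $I\ni z$ with $|I|\le\eta$. Both are semicontinuous, hence measurable.

If $\gamma$ is differentiable at $z\in I$, then

$$\gamma(y)=\gamma(z)+(y-z)\gamma'(z)+o(|I|)$$

uniformly for $y\in I$. Thus $v(I)\to f(z)$ as $|I|\to0$, which is the classical high-resolution estimate of quantization theory [15]. Consequently,

$$\overline v_\eta\downarrow f\quad\text{and}\quad\underline v_\eta\uparrow f\qquad\text{a.e. as }\eta\downarrow0. \tag{17}$$

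*Lower bound.* Fix $\eta$, and take $N$ so large that all masses are at most $\eta$. Given an order, let $W:=Nm_k$ on $P_k$, so that $W^\uparrow=w_N$ almost everywhere. By (2),

$$
N^2\sum_k\operatorname{Var}(P_k)=\sum_km_k(Nm_k)^2v(P_k)
\ge\int_0^1W^2\,\underline v_\eta\,dz\ge\int_0^1w_N^2\,\underline v_\eta^{\downarrow}\,dz .
$$

Apply Fatou's lemma as $N\to\infty$. Then let $\eta\downarrow0$, using (2), (17), and monotone convergence. Since $f^\downarrow=(q^\downarrow)^2/12$, this gives (9).

*Upper bound.* Fix $\delta\in(0,1)$ and $\varepsilon\in(0,\delta/4)$. By (17), we can choose $\eta$ such that

$$|\{\overline v_\eta>f+\varepsilon\}|<\varepsilon.$$

Take $N$ so large that $m_N\le\min\{\eta,\delta/4\}$. For $S_k\le\delta$, let $\mathcal B_k$ be the family (7), whose union was shown to have measure less than $S_k$. For $S_k>\delta$, let

$$\mathcal B_k:=\{I:\ |I|=m_k,\ v(I)>f^\downarrow(S_k-\varepsilon)+\varepsilon\}.$$

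Up to a null set, the union of this family lies in

$$\{\overline v_\eta>f+\varepsilon\}\cup\{f>f^\downarrow(S_k-\varepsilon)\}.$$

By (2), this set also has measure less than $S_k$, so Lemma 6 applies.

In the resulting order, agents with $S_k\le\delta$ satisfy (6). The others satisfy $\operatorname{Var}(P_k)\le m_k^3\big(f^\downarrow(S_k-\varepsilon)+\varepsilon\big)$. Using (10) and the monotonicity of $f^\downarrow$, we obtain

$$
N^2E(m^N,D)\le\frac\theta2\,\kappa(\delta)\sum_{k:\,S_k\le\delta}\rho(P_k)
+\int_{\delta-m_N}^1w_N(z)^2\big(f^\downarrow(z-\varepsilon)+\varepsilon\big)\,dz. \tag{18}
$$

The integrand is bounded by $\kappa(1)\big(f^\downarrow(\delta/2)+1\big)<\infty$. Let $N\to\infty$ and then $\varepsilon\downarrow0$. By bounded convergence, the integral tends to $\int_\delta^1w^2f^\downarrow dz$.

It remains to show that the first term of (18) tends to zero with $\delta$, uniformly in $N$ and $\varepsilon$. If $\kappa(0+)=0$, this holds because the rises sum to at most 1. If $D$ is regular, it holds because $M$ is absolutely continuous and the cells in the sum have total length at most $\delta$. Letting $\delta\downarrow0$ completes the proof. ∎
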